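\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\def\N{\mathbb{N}}
\def\Q{\mathbb{Q}}
\def\F{\mathbb{F}}
\def\PP{\mathcal{P}}
\def\T{\mathcal{T}}
\def\LL{\mathcal{L}}
\def\relwt{\texttt{rel-wt}}

\begin{document}

\title{Exact formulas at the holes of the weight distribution of fixed-order Reed--Muller codes over prime fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the codewords of the Generalized Reed--Muller code $RM_p(r,m)$ of relative weight at most $\alpha$, where the prime $p$, the order $r$ and the threshold $\alpha$ are fixed and the number of variables $m$ varies. Lovett proved that a threshold which is not of the form $\ell/p^k$ lies in a hole: an interval that the relative weights avoid for all $m$. We prove that at every such threshold the count obeys an exact formula. It is a Laurent polynomial, with rational coefficients, in the sizes of the codes $RM_p(1,m),\dots,RM_p(r,m)$. The formula holds for every $m\ge 0$, and when $\alpha$ is rational it can be found by an algorithm, though not by a practical one. The condition on $\alpha$ cannot be dropped.

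Exact enumerations for all $m$ were known for order at most two and for weights close to the minimum distance. For general fixed orders and thresholds, only the logarithm of the count had been estimated. Our method also counts tuples of polynomials by their joint distribution, under a similar condition, and polynomials by their rank.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the weight distribution of Generalized Reed--Muller codes of fixed order. Throughout, $p$ is a prime and $r\ge1$.

\begin{dfn}[Codes and weights]
The code $RM_p(r,m)$ consists of the functions $f:\F_p^m\to\F_p$ given by polynomials of total degree at most $r$. The relative weight of a function is $\relwt(f)=\Pr_x[f(x)\ne0]$. We write $W_p(r)$ for the set of relative weights that occur in $RM_p(r,m)$ for some $m$.
\end{dfn}

\begin{dfn}[Cumulative weight distribution]
$$
A_{p,r}(\alpha;m)=|\{f\in RM_p(r,m):\relwt(f)\le\alpha\}|.
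$$
\end{dfn}

Finding the weight distribution for $r\ge3$ is a classical open problem; see Chapter 15 of~\cite{MS77}. The known exact enumerations rest on a classification of the relevant codewords up to affine equivalence. For example, the binary codewords of minimum weight are the indicators of flats of codimension $r$. It follows that for $2^{-r}<\alpha<\frac32\cdot2^{-r}$,
\begin{equation}\label{eq:minwt}
A_{2,r}(\alpha;m)=1+2^r\prod_{i=0}^{r-1}\frac{2^m-2^i}{2^r-2^i}.
\end{equation}
Such classifications soon become unavailable. Every $f\in RM_2(r-1,m-1)$ gives a codeword $x_mf$ of half its relative weight, so the codewords of weight at most $1/3$ already include a copy of almost all of $RM_2(r-1,m-1)$.

We show that exact formulas exist nevertheless, for every order and for all but countably many thresholds. The right thresholds were identified by Lovett~\cite{L09} in his study of the density of $W_p(r)$.

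\begin{dfn}[$p$-rational numbers]
A number is {\em $p$-rational} if it equals $\ell/p^k$ for some integers $\ell,k$.
\end{dfn}

Lovett proved that every $\alpha$ which is not $p$-rational lies in a {\em hole}, that is, in an open interval disjoint from $W_p(r)$. We count the codewords on either side of the hole.

\begin{dfn}[Closed forms]
Let $q_j(m)=|RM_p(j,m)|$, and let $\Lambda=\Q[q_1^{\pm1},\dots,q_r^{\pm1}]$ be the ring of Laurent polynomials in $r$ variables. A sequence $A(m)$ has a {\em closed form} if there is $\Phi\in\Lambda$ such that
$$
A(m)=\Phi\big(q_1(m),\dots,q_r(m)\big)\qquad\text{for every } m\ge0.
$$
\end{dfn}

Such a sequence is a finite sum $\sum_i c_i\,p^{E_i(m)}$, with rational $c_i$ and integer-valued polynomials $E_i$ of degree at most $r$.

\begin{thm}[Main theorem]\label{thm:main}
If $\alpha\in[0,1]$ is not $p$-rational, then $A_{p,r}(\alpha;m)$ has a closed form. There is an algorithm which outputs this closed form, given $p$, $r$ and a rational $\alpha$ that is not $p$-rational.
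\end{thm}

Thus a single finite formula gives, for all $m$, the number of binary polynomials of degree at most $10$ that are non-zero on at most a third of their inputs. Formula~\eqref{eq:minwt} involves only $q_1=2^{m+1}$. The other variables are needed in general, since the count can grow like $2^{\Theta(m^j)}$ for each $j\le r$~\cite{KLP12}. Our algorithm uses Ackermann-type bounds and is far too slow to run, and we do not write out any new instance of the formula.

\begin{cor}\label{cor:asym}
\begin{enumerate}[(a)]
\item If $\alpha\in[0,1]$ is not $p$-rational, there are a rational $c>0$ and an integer-valued polynomial $E$, depending on $p,r,\alpha$, such that
$$
A_{p,r}(\alpha;m)=\big(c+O(p^{-m})\big)\,p^{E(m)}.
$$
\item If $w$ is an isolated point of $W_p(r)$, then the number of codewords of $RM_p(r,m)$ of relative weight exactly $w$ has a closed form.
\end{enumerate}
\end{cor}

The closure of $W_p(r)$ is countable by~\cite{L09}, so the weights covered by (b) are dense in $W_p(r)$. An interval between two holes may contain infinitely many weights. The next theorem says that almost all of its codewords lie near finitely many of them.

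\begin{thm}\label{thm:limit}
Let $0<\alpha<\beta<1$ be numbers that are not $p$-rational, and suppose that $[\alpha,\beta]$ meets $W_p(r)$. Choose $f$ uniformly among the codewords of $RM_p(r,m)$ with $\relwt(f)\in[\alpha,\beta]$. As $m\to\infty$, $\relwt(f)$ converges in distribution to a law with finitely many atoms. The atoms are $p$-rational and their masses are rational.
\end{thm}

The method applies to other counting problems as well.

\begin{thm}\label{thm:more}
\begin{enumerate}[(a)]
\item Let $1\le e_1,\dots,e_k\le r$. Let $\mathcal U$ be a subset of the simplex of distributions on $\F_p^k$, whose boundary contains no distribution with all probabilities $p$-rational. The number of tuples $(f_1,\dots,f_k)$, $f_i\in RM_p(e_i,m)$, whose joint distribution on a uniform input lies in $\mathcal U$ has a closed form.
\item Let $r\ge2$ and $k\ge1$. The number of $f\in RM_p(r,m)$ that are functions of $k$ polynomials of degree at most $r-1$ has a closed form.
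\item Let $1\le s\le r$, and let $\alpha$ be a number that is not $p$-rational. There is a finite set of closed forms such that, for every $m$ and every $u\in RM_p(r,m)$, the number of $f\in RM_p(s,m)$ with $\relwt(f-u)\le\alpha$ is the value at $m$ of one of them.
\end{enumerate}
\end{thm}

The conclusion of Theorem~\ref{thm:main} can fail at a $p$-rational threshold, even if it is only required for large $m$. Take $p=r=2$ and $\alpha=1/2$. Let $u_m$ be the fraction of $RM_2(2,m)$ that is unbalanced, so that $A_{2,2}(\frac12;m)/q_2(m)=1-u_m/2$. For odd $m$, every quadratic has a direction in which its derivative is constant. This constant is $1$ for half of the choices of the linear part, so $u_m\le\frac12$. Writing $f=f_0+x_m\ell$ and summing over $x_m$ gives $u_m\ge(1-2^{1-m})u_{m-2}$. Since $u_2=\frac58$, we get $u_m\ge\frac58\cdot\frac56>\frac12$ for even $m$. So the ratio has no limit, whereas a bounded sequence with a closed form converges.

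\subsection{Related work}

The weight distribution of second order codes was found by Sloane and Berlekamp~\cite{SB70} and by McEliece~\cite{M69}. Delsarte, Goethals and MacWilliams~\cite{DGM70} described the codewords of minimum weight for all orders. For $p=2$, Kasami and Tokura~\cite{KT70} enumerated the codewords below twice the minimum distance, and Kasami, Tokura and Azumi~\cite{KTA76} reached $2.5$ times the minimum distance. Full enumerators of third order codes have been computed for small lengths, most recently for $RM_2(3,11)$ by Khoruzhii, Gel\ss\ and Pokutta~\cite{KGP26}.

For general thresholds, earlier work estimates the logarithm of the count. Kaufman, Lovett and Porat~\cite{KLP12} determined $\log A_{2,r}(\alpha;m)$ up to a constant factor for fixed $r$, and Bhowmick and Lovett~\cite{BL18} treated all prime fields. The bounds of Abbe, Shpilka and Wigderson~\cite{ASW15} and of Sberlo and Shpilka~\cite{SS20} also allow $r$ to grow with $m$, a regime about which we say nothing. The holes of~\cite{L09} have recently reappeared, for $p=2$, in the sampling lower bounds of Khodabandeh and Shinkar~\cite{KS26}. To our knowledge they have not been used for exact enumeration.

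Our proof uses one deep external result, the theorem of Kaufman and Lovett~\cite{KL08} that biased polynomials have low rank. We regularize polynomials as in Green and Tao~\cite{GT09} and Ananyan and Hochster~\cite{AH20}. The equidistribution statement we need, Lemma~\ref{lem:equi}, is essentially in~\cite{GT09} when $r<p$, and in Hatami~\cite{H16} when $r<p+4$. To obtain it for all $r$ we adapt an argument with derivations due to Erman, Sam and Snowden~\cite{ESS19}.

The counting argument has several relatives. Induction on the degrees of a parametrization underlies the structure theory of $\mathbf{GL}$-varieties~\cite{BDES21} and its finite field counterpart~\cite{BDR22}. Cores, and expansions in terms of homomorphism counts, are familiar from graph theory~\cite{Lo12}. Polynomial formulas for the sizes of definable sets occur in model theory~\cite{CHL85}. We use no results from these theories.

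\subsection{Organization}

In Section~\ref{sec:main} we derive Theorem~\ref{thm:main} and Corollary~\ref{cor:asym} from a summation lemma and an equidistribution lemma. These are proved in Sections~\ref{sec:sum} and~\ref{sec:equi}. Theorems~\ref{thm:limit} and~\ref{thm:more} are proved in Section~\ref{sec:more}, and Section~\ref{sec:open} lists open problems.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

A codeword can be written as $F(g)$, where $g$ is a short tuple of polynomials that behave like independent variables. The function $F$ then decides on which side of $\alpha$ the weight lies. The difficulty in counting is that a codeword has many such representations, and their number grows with $m$. We will correct for this exactly. To keep track of degrees we need variables whose degree is larger than one.

\begin{dfn}[Shapes]
A {\em shape} is a finite, possibly empty, sequence $a=(a_1,\dots,a_n)$ with entries in $\{1,\dots,r\}$. It comes with variables $x_1,\dots,x_n$, where $x_i$ is given degree $a_i$. A function $\F_p^n\to\F_p$ is represented by a unique polynomial with all exponents less than $p$, and its degree is the degree of this polynomial under that convention. Let $\PP_j(a)$ be the space of functions of degree at most $j$. For a shape $e=(e_1,\dots,e_k)$, let $\PP_e(a)=\PP_{e_1}(a)\times\dots\times\PP_{e_k}(a)$.
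\end{dfn}

We write $(d,e)$ for the concatenation of two shapes and $1^m$ for $(1,\dots,1)$. Thus $RM_p(j,m)=\PP_j(1^m)$. Substitution respects degrees: if $F\in\PP_e(d)$ and $g\in\PP_d(a)$, then $F(g)\in\PP_e(a)$. For $\Phi\in\Lambda$ we put
$$
\Phi(a)=\Phi\big(|\PP_1(a)|,\dots,|\PP_r(a)|\big).
$$
In particular $|\PP_e(a)|$ is the value at $a$ of the monomial $q_{e_1}\cdots q_{e_k}$.

Write $c\prec e$ if, for the largest $j$ that occurs a different number of times in $c$ and in $e$, it occurs fewer times in $c$. This is the lexicographic order on vectors of multiplicities, so it has no infinite descending chain.

\begin{claim}\label{claim:growth}
Fix a shape $b$ and let $a=(b,1^m)$. As $m\to\infty$, the ratio of the values at $a$ of two distinct monomials of $\Lambda$, taken in a suitable order, is $O(p^{-m})$. If $c\prec e$ then $|\PP_c(a)|/|\PP_e(a)|\to0$.
\end{claim}

\begin{proof}
Sort the monomials spanning $\PP_j(a)$ by how many of the last $m$ variables they involve. This shows that $\dim\PP_j(a)$ is $\binom mj$ plus an integer combination of the $\binom mi$ with $i<j$. So the base $p$ logarithm of the first ratio is a non-constant integer-valued polynomial in $m$. For the second ratio, this polynomial has a negative leading coefficient.
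\end{proof}

\begin{dfn}[Regularity]
A function $f\in\PP_j(a)$ is {\em $T$-decomposable in degree $j$} if it is the sum of an element of $\PP_{j-1}(a)$ and at most $T$ products $hh'$, each with $h\in\PP_w(a)$ and $h'\in\PP_{j-w}(a)$ for some $1\le w\le j-1$. A tuple $g\in\PP_d(a)$ is {\em $T$-regular} if, for every $j$, no non-trivial linear combination of the $g_i$ with $d_i=j$ is $T$-decomposable in degree $j$.
\end{dfn}

The condition gets stronger as $T$ grows, and the empty tuple always satisfies it. An element of $\PP_j(a)$ is $T$-decomposable in degree $j$ for some $T$ exactly when it involves no variable of degree $j$. Hence a tuple of distinct variables, with their own degrees, is $T$-regular for every $T$.

The next two lemmas are the usual regularization procedure, carried out while keeping a regular tuple $g$ fixed.

\begin{lemma}\label{lem:step}
Given shapes $d,e$ and $T\in\N$, there is a finite list of pairs $(c,G)$, with $c\prec e$ and $G\in\PP_e(d,c)$, for which the following holds for every shape $a$. If $g\in\PP_d(a)$ is $T$-regular, $f\in\PP_e(a)$, and $(g,f)$ is not $T$-regular, then $f=G(g,h)$ for some listed $(c,G)$ and some $h\in\PP_c(a)$.
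\end{lemma}

\begin{proof}
Some non-trivial combination of the entries of $(g,f)$ of one degree $j$ is $T$-decomposable. Since $g$ is $T$-regular, some $f_i$ has a non-zero coefficient in it. Solve for $f_i$. Let $h$ be obtained from $f$ by replacing $f_i$ with the at most $2T+1$ polynomials of degree less than $j$ that occur in the decomposition. If $j=1$, the decomposition is a constant, which we make part of $G$. The shape $c$ of $h$ satisfies $c\prec e$, and there are finitely many possibilities for $(c,G)$.
\end{proof}

\begin{lemma}\label{lem:reg}
Given shapes $d,e$ and a mapping $\T$ from shapes to $\N$, there are $T\in\N$ and a finite set $\mathcal C$ of shapes for which the following holds for every shape $a$. If $g\in\PP_d(a)$ is $T$-regular and $f\in\PP_e(a)$, then there are $c\in\mathcal C$, $G\in\PP_e(d,c)$ and $h\in\PP_c(a)$ such that $f=G(g,h)$ and $(g,h)$ is $\T(c)$-regular.
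\end{lemma}

\begin{proof}
Use induction on $e$, and take $T\ge\T(e)$. If $(g,f)$ is $\T(e)$-regular, let $h=f$. Otherwise Lemma~\ref{lem:step} gives $f=G(g,f')$, where $f'$ has one of finitely many shapes $\prec e$. Apply the induction hypothesis to $f'$.
\end{proof}

Both proofs are effective, provided that $\T$ is computable.

\begin{lemma}[Equidistribution]\label{lem:equi}
For every shape $d=(d_1,\dots,d_k)$ and rational $\epsilon>0$ there is a computable $T$ such that, for every shape $a$ and every $T$-regular $g\in\PP_d(a)$, the distribution of $g$ on a uniform input is within statistical distance $\epsilon$ of the uniform distribution on $\F_p^k$.
\end{lemma}

A {\em statistic on $e$} is a rule $\phi$ that assigns a rational number $\phi(f)$ to every shape $a$ and every $f\in\PP_e(a)$. The number may depend on $a$. Elements of $\Lambda$ are statistics that depend only on $a$.

\begin{dfn}[Tame statistics]
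A statistic $\phi$ on $e$ is {\em tame} if for every shape $d$ and every $F\in\PP_e(d)$ there are $T\in\N$ and $\Phi\in\Lambda$ such that
$$
\phi(F(g))=\Phi(a)\qquad\text{for every shape $a$ and every $T$-regular $g\in\PP_d(a)$.}
$$
We call $\Phi$ the {\em generic value} of $\phi$ at $F$. If $T$ and $\Phi$ can be computed from $d$ and $F$, then $\phi$ is {\em effectively tame}.
\end{dfn}

It is immediate that tame statistics are closed under $\Lambda$-linear combinations, and under substitutions $\phi\mapsto\phi\circ G$ with $G\in\PP_e(e')$. The same is true of effectively tame statistics. Here are the two basic examples.

\begin{claim}\label{claim:examples}
\begin{enumerate}[(a)]
\item Let $e$ have length $k$, and let $G,G'$ be maps on $\F_p^k$ with a common range. The indicator of the identity $G(f)=G'(f)$ is an effectively tame statistic on $e$.
\item If $\alpha$ is not $p$-rational, the indicator of $\relwt(f)\le\alpha$ is a tame statistic on $(r)$. It is effectively tame if $\alpha$ is also rational.
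\end{enumerate}
\end{claim}

\begin{proof}
(a) By Lemma~\ref{lem:equi}, a sufficiently regular $g$ is onto. The identity then holds for $F(g)$ if and only if it holds for $F$.

(b) The number $\relwt(F)$ is $p$-rational, so it differs from $\alpha$. Apply Lemma~\ref{lem:equi} with $\epsilon<|\relwt(F)-\alpha|$. For sufficiently regular $g$, the numbers $\relwt(F(g))$ and $\relwt(F)$ lie on the same side of $\alpha$.
\end{proof}

The heart of the paper is the following lemma.

\begin{lemma}[Summation]\label{lem:sum}
If $\phi$ is a tame statistic on $(d,e)$, then
$$
g\longmapsto\sum_{f\in\PP_e(a)}\phi(g,f)
$$
is a tame statistic on $d$. If $\phi$ is effectively tame then so is the sum, by a procedure that is uniform in $p,r,d,e$ and the algorithm for $\phi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:sum} to the statistic of Claim~\ref{claim:examples}(b), with $d$ empty and $e=(r)$. The empty tuple is $T$-regular for all $T$. So there is $\Phi\in\Lambda$, computable if $\alpha$ is rational, with
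$$
|\{f\in\PP_r(a):\relwt(f)\le\alpha\}|=\Phi(a)
$$
for every shape $a$. Take $a=1^m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
The count in (a) is positive, and by Claim~\ref{claim:growth} one term of $\Phi$ exceeds all the others by a factor $\Omega(p^m)$. For (b), choose $\alpha<w<\beta$, not $p$-rational, with no other weight between them, and subtract the two counts. A threshold below $0$ or above $1$ has the trivial closed form $0$ or $q_r$.
\end{proof}

\section{Proof of Lemma~\ref{lem:sum}}\label{sec:sum}

For $F\in\PP_e(d,c)$, define a statistic on $(d,e)$ that counts representations:
$$
N_F(g,f)=|\{h\in\PP_c(a):F(g,h)=f\}|.
$$
It is easy to sum:
\begin{equation}\label{eq:sumN}
\sum_{f\in\PP_e(a)}N_F(g,f)=|\PP_c(a)|.
\end{equation}
We will show that, for sufficiently regular $g$, every tame statistic is a $\Lambda$-linear combination of such counts.

\begin{rmk}
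Take $p=r=2$, $\frac14<\alpha<\frac38$ and $d$ empty, and let $z_1,z_2$ be variables of degree one. The indicator of $\relwt(f)\le\alpha$ equals
$$
\tfrac16N_{z_1z_2}-\tfrac12N_{z_1}+\tfrac13N_{1}+\big(2-\tfrac12q_1\big)N_0,
$$
where the four maps have two, one, zero and zero variables. Indeed, $N_{z_1z_2}(f)$ is $6$ if $f$ is the indicator of a flat of codimension two, $3$ if $f$ is affine and non-constant, $1$ if $f=1$, $3q_1-3$ if $f=0$, and $0$ otherwise. Summing over $f$ gives $\frac16q_1^2-q_1+\frac73$, in agreement with~\eqref{eq:minwt}.
\end{rmk}

In this example we divided by the generic number $6$ of representations. In general that number depends on $a$, and we must make sure that it is invertible in $\Lambda$. We achieve this by choosing $F$ carefully.

Let $y$ denote the variables of shape $d$ and $z$ those of shape $c$. Let $b$ be a further shape, possibly empty, and let $h\in\PP_c(d,c,b)$. Write $z^{(j)}$ and $h^{(j)}$ for the sub-tuples indexed by the $i$ with $c_i=j$. In a polynomial of degree at most $j$, a variable of degree $j$ can only occur as a monomial on its own. Hence
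\begin{equation}\label{eq:triangular}
h^{(j)}=L_j(h)\,z^{(j)}+(\text{terms involving no $z$-variable of degree $\ge j$}),
\end{equation}
where $L_j(h)$ is a square matrix over $\F_p$.

\begin{dfn}[Cores]
A map $F\in\PP_e(d,c)$ is a {\em core} if, for every $h\in\PP_c(d,c)$ with $F(y,h)=F(y,z)$, all the matrices $L_j(h)$ are invertible.
\end{dfn}

This can be decided by a finite search.

\begin{claim}\label{claim:noncore}
If $F\in\PP_e(d,c)$ is not a core, then $F(y,z)=F'(y,H(y,z))$ for some $c'\prec c$, $F'\in\PP_e(d,c')$ and $H\in\PP_{c'}(d,c)$.
\end{claim}

\begin{proof}
Suppose that $F(y,h)=F(y,z)$ and that $L_j(h)$ is singular. Then a non-trivial combination of the entries of $h^{(j)}$ involves no $z$-variable of degree $j$. After subtracting a combination of the $y$-variables of degree $j$, it involves no variable of degree $j$ at all. So $(y,h)$ fails to be $T$-regular for some $T$, while $y$ is $T$-regular. Lemma~\ref{lem:step} gives $h=G(y,H)$ with $H$ of shape $c'\prec c$. Let $F'(y,z')=F(y,G(y,z'))$.
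\end{proof}

\begin{claim}\label{claim:unit}
Let $F\in\PP_e(d,c)$ be a core, and suppose that $N_F$ is tame. Let $M$ be the generic value of $N_F$ at the map $(y,z)\mapsto(y,F(y,z))$. Then $M$ is a non-zero rational multiple of a monomial, and hence is invertible in $\Lambda$.
\end{claim}

\begin{proof}
Let $a=(d,c,1^m)$, with variables $(y,z,x)$. The tuple $(y,z)$ is $T$-regular for all $T$, so
$$
M(a)=|Y|,\qquad\text{where }Y=\{h\in\PP_c(a):F(y,h)=F(y,z)\}.
$$
We show that $Y$ is a group whose order is a power of $p$ up to a bounded factor.

Identify $h\in\PP_c(a)$ with the map $(y,z,x)\mapsto(y,h,x)$. Let $\mathcal G$ be the set of those $h$ for which every $L_j(h)$ is invertible. By~\eqref{eq:triangular}, such a map is a bijection, as we can solve for $z^{(1)},z^{(2)},\dots$ in turn. Also by~\eqref{eq:triangular}, the matrices $L_j$ multiply under composition. So $\mathcal G$ is a non-empty set of permutations of a finite set that is closed under composition, and is therefore a group. An element of $\mathcal G$ is specified by the matrices $L_j$ together with the remaining terms in~\eqref{eq:triangular}, which range over an $\F_p$-vector space. Thus $|\mathcal G|$ is a power of $p$ times
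$$
K=\prod_j|GL_{n_j}(\F_p)|,
$$
where $n_j$ is the multiplicity of $j$ in $c$. The number $K$ does not depend on $m$.

Let $h\in Y$. Setting $x=0$ preserves both the equation $F(y,h)=F(y,z)$ and the matrices $L_j(h)$. Since $F$ is a core, $h\in\mathcal G$. Hence $Y$ is the stabilizer in $\mathcal G$ of the function $F(y,z)$. By Lagrange's theorem, $M(a)$ belongs to the set
$$
Z=\{K'p^i: K'\text{ is a positive divisor of }K,\ i\in\mathbb Z\}.
$$

In particular $M\ne0$. By Claim~\ref{claim:growth}, one term $\gamma Q$ of $M$ dominates the others as $m\to\infty$, where $Q$ is a monomial and $\gamma\ne0$. The ratios $M(a)/Q(a)$ lie in $Z$ and tend to $\gamma$. As $Z$ has no non-zero accumulation point, $M(a)=\gamma Q(a)$ for all large $m$. Applying Claim~\ref{claim:growth} to $M-\gamma Q$ shows that $M=\gamma Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
We use induction on $e$, for all $d$ simultaneously. The case of empty $e$ is trivial. It suffices to prove the following for every $d$ and every tame $\phi$ on $(d,e)$:
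\begin{itemize}
\item[$(*)$] There are $T\in\N$ and $\Phi\in\Lambda$ such that $\sum_{f\in\PP_e(a)}\phi(g,f)=\Phi(a)$ for every $a$ and every $T$-regular $g\in\PP_d(a)$.
\end{itemize}
Indeed, the generic value of the sum at a map $G\in\PP_d(d')$ is obtained by applying $(*)$ to the tame statistic $\phi(G(g'),f)$ on $(d',e)$.

If $c\prec e$ and $F\in\PP_e(d,c)$, then $N_F$ is tame. This follows from the induction hypothesis, because $N_F$ is the sum over $h\in\PP_c(a)$ of the indicator of $F(g,h)=f$, which is tame by Claim~\ref{claim:examples}(a).

Let $\LL$ be a finite list of pairs $(c,F)$ with $c\prec e$ and $F\in\PP_e(d,c)$. Say that a statistic $\psi$ on $(d,e)$ is {\em supported on $\LL$} if there is $T$ such that, for every $a$ and every $T$-regular $g\in\PP_d(a)$,
$$
\psi(g,f)\ne0\quad\Longrightarrow\quad f=F(g,h)\text{ for some }(c,F)\in\LL\text{ and }h\in\PP_c(a).
$$
Let $\Phi_0$ be the generic value of $\phi$ at the identity map of $(d,e)$. Then $\psi=\phi-\Phi_0$ vanishes whenever $(g,f)$ is sufficiently regular, so by Lemma~\ref{lem:step} it is supported on some list $\LL$. The sum of $\Phi_0$ over $f$ is $\Phi_0(a)|\PP_e(a)|$. It therefore remains to prove $(*)$ for a tame $\psi$ supported on a list $\LL$.

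If $\LL$ is empty, $(*)$ holds with $\Phi=0$. Otherwise pick $(c,F)\in\LL$. We will replace this pair by finitely many pairs with smaller shapes.

\medskip\noindent{\em Case 1: $F$ is not a core.} Replace $(c,F)$ by the pair $(c',F')$ of Claim~\ref{claim:noncore}. Since $F(g,h)=F'(g,H(g,h))$, the statistic $\psi$ is supported on the new list.

\medskip\noindent{\em Case 2: $F$ is a core.} Let $\Psi$ and $M$ be the generic values of $\psi$ and $N_F$ at $(y,z)\mapsto(y,F(y,z))$. By Claim~\ref{claim:unit} we may define the tame statistic
$$
\psi'=\psi-\Psi M^{-1}N_F.
$$
By~\eqref{eq:sumN}, $(*)$ for $\psi'$ implies $(*)$ for $\psi$. The statistic $\psi'$ is supported on $\LL$, since both $\psi$ and $N_F$ are. Moreover there is $T$ such that $\psi'(g,F(g,h))=0$ whenever $(g,h)$ is $T$-regular. If $g$ is $T$-regular and $(g,h)$ is not, Lemma~\ref{lem:step} gives $h=G(g,h')$ for one of finitely many pairs $(c',G)$ with $c'\prec c$. So $\psi'$ is supported on the list in which $(c,F)$ is replaced by the pairs $\big(c',F(y,G(y,z'))\big)$. We continue with $\psi'$ and this list.

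\medskip
The pairs produced in this process form a finitely branching forest with finitely many roots, and shapes decrease strictly along its branches. By K\"onig's lemma the forest is finite. So we reach the empty list after finitely many steps, which proves $(*)$.

Each step consists of finite searches and of computing thresholds and generic values, either for $\phi$ or for statistics $N_F$ with $c\prec e$. The latter are supplied by recursive calls with the smaller shape $c$. The recursion terminates because $\prec$ is well-founded. This proves the effective statement.
\end{proof}

\section{Proof of Lemma~\ref{lem:equi}}\label{sec:equi}

This section uses only Lemma~\ref{lem:reg} and the following theorem of Kaufman and Lovett.

\begin{lemma}[Theorem 2 in~\cite{KL08}]\label{lem:KL}
Let $f:\F_p^n\to\F_p$ have ordinary total degree at most $r$, and suppose that $|\mathbb E_x\exp(2\pi i f(x)/p)|\ge\delta>0$. Then $f=\Gamma(f_1,\dots,f_C)$ for some function $\Gamma:\F_p^C\to\F_p$ and some derivatives $f_l(x)=f(x+v_l)-f(x)$, where $C$ depends only on $p,r,\delta$.
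\end{lemma}

Their proof gives a computable, Ackermann-type, value of $C$. The function $\Gamma$ is arbitrary, so this does not directly contradict regularity in our sense. The next lemma bridges the gap. Its proof follows that of Theorem 2.2 in~\cite{ESS19}, with truncated polynomial rings in place of rings of characteristic zero.

\begin{lemma}\label{lem:onto}
For every shape $d=(d_1,\dots,d_k)$ there is a computable $T$ such that, for every shape $a$, every $T$-regular $g\in\PP_d(a)$ maps onto $\F_p^k$.
\end{lemma}

\begin{proof}
Let $S(a)=\F_p[x_1,\dots,x_n]/(x_1^p,\dots,x_n^p)$, graded by $\deg x_i=a_i$. For $u\in\PP_j(a)$, let $[u]_j\in S(a)$ be the part of $u$ of degree exactly $j$. Replacing $x_i^p$ by $x_i$ lowers the degree, so $[uv]_{i+j}=[u]_i[v]_j$ for $u\in\PP_i(a)$ and $v\in\PP_j(a)$.

Put $\bar g_i=[g_i]_{d_i}$. Homogeneous elements of $S(a)$ of positive degree have zero $p$-th power. Hence $y_i\mapsto\bar g_i$ defines a graded ring homomorphism $S(d)\to S(a)$, and
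$$
[\Psi(g)]_D=[\Psi]_D(\bar g)\qquad\text{for }\Psi\in\PP_D(d).
$$
If this homomorphism is injective, then $\Psi(g)\ne0$ for every non-zero function $\Psi$. Taking $\Psi$ to be the indicator of a point shows that $g$ is onto.

Since $S(d)$ is finite dimensional, it is enough to find, for all $D$ and $d$, a threshold $T_D(d)$ that makes the homomorphism injective in degrees at most $D$. We use induction on $D$, the case $D=0$ being trivial. Take $T_D(d)$ to be at least $T_{D-1}(d)$, at least $\dim S(d)$, and large enough for the application of Lemma~\ref{lem:reg} below.

Suppose that $\Psi\in S(d)$ is non-zero and homogeneous of degree $D\ge1$, and that $\Psi(\bar g)=0$. Let $t$ be a variable of the largest degree $w$ among those occurring in $\Psi$. Write
$$
\Psi=\Psi_s t^s+\Psi_{s-1}t^{s-1}+\dots+\Psi_0,
$$
where $1\le s<p$, $\Psi_s\ne0$, and no $\Psi_l$ involves $t$. Define a homogeneous element of positive degree by
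$$
\Theta=\begin{cases}\Psi_s&\text{if $\Psi_s$ is not a constant,}\\ s\Psi_s t+\Psi_{s-1}&\text{if $\Psi_s$ is a constant.}\end{cases}
$$
We have $\Theta(\bar g)\ne0$. In the first case this holds by induction, as $\deg\Theta<D$. In the second case $\Theta$ is a non-trivial combination of variables of degree $w$, plus at most $\dim S(d)$ terms that are products of two monomials of smaller degree. If $\Theta(\bar g)=0$, the corresponding combination of the $g_i$ would be $\dim S(d)$-decomposable in degree $w$, contrary to regularity.

The partial derivatives $\partial/\partial x_l$ are well-defined derivations of $S(a)$. All exponents are less than $p$, so one of them, call it $\partial$, satisfies $\partial(\Theta(\bar g))\ne0$. It lowers degrees by some $b\in\{1,\dots,r\}$.

Regard those $\partial\bar g_i$ with $d_i>b$ as functions in $\PP_{d_i-b}(a)$, and apply Lemma~\ref{lem:reg} to this tuple with $\T(c)=T_{D-1}(d,c)$. There are at most $r$ possibilities for its shape, so one threshold for $g$ serves in all cases. Passing to homogeneous parts, we obtain a $T_{D-1}(d,c)$-regular tuple $(g,h)$ and homogeneous elements $G_i\in S(d,c)$ of degree $d_i-b$ such that
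$$
\partial\bar g_i=G_i(\bar g,\bar h)\qquad\text{for all }i.
$$
Here $G_i$ is a constant if $d_i=b$, and is zero if $d_i<b$.

Let $\nabla=\sum_iG_i\,\partial/\partial y_i$, a derivation from $S(d)$ to $S(d,c)$. By the chain rule,
\begin{equation}\label{eq:chain}
\partial(\Xi(\bar g))=(\nabla\Xi)(\bar g,\bar h)\qquad\text{for all }\Xi\in S(d).
\end{equation}
Thus $\nabla\Psi$ vanishes at $(\bar g,\bar h)$. Its degree is less than $D$, so $\nabla\Psi=0$ by induction. If $y_i$ occurs in $\Psi$, then $G_i$ has degree less than $w$ and does not involve $t$. The coefficients of $t^s$ and $t^{s-1}$ in $\nabla\Psi$ therefore give
$$
\nabla\Psi_s=0,\qquad s\Psi_s\nabla t+\nabla\Psi_{s-1}=0.
$$
In both cases of the definition of $\Theta$ we get $\nabla\Theta=0$. By~\eqref{eq:chain}, $\partial(\Theta(\bar g))=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:equi}]
Suppose that $g$ is $T$-regular and that its distribution is at distance more than $\epsilon$ from uniform. By Fourier inversion, some non-trivial combination $f=\sum_i\lambda_ig_i$ satisfies $|\mathbb E\exp(2\pi if/p)|\ge\epsilon p^{-k}$. Let $j$ be the largest $d_i$ with $\lambda_i\ne0$. Then $f\in\PP_j(a)$, so its ordinary degree is at most $r$. By Lemma~\ref{lem:KL}, $f=\Gamma(f_1,\dots,f_C)$ for some derivatives $f_l$ of $f$. A derivative of a monomial is a combination of its proper divisors, so $f_l\in\PP_{j-1}(a)$.

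If $j=1$ then $f$ is constant, contrary to regularity. If $j\ge2$, apply Lemma~\ref{lem:reg} to $(f_1,\dots,f_C)$, taking $\T(c)$ to be the threshold of Lemma~\ref{lem:onto} for the shape $(d,c)$. Provided $T$ is large enough, we get $(f_1,\dots,f_C)=G(g,h)$ with $(g,h)$ onto. Consequently
$$
\sum_i\lambda_iy_i=\Gamma(G(y,z))\qquad\text{for all }y,z.
$$
The entries of $G$ have degree at most $j-1$, so the right side does not depend on any variable of degree $j$. The left side does. This is a contradiction.
\end{proof}

\section{Proofs of Theorems~\ref{thm:limit} and~\ref{thm:more}}\label{sec:more}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We take $d$ empty and $a=1^m$. By Lemma~\ref{lem:sum}, $N_F$ is tame for every shape $c$ and every $F\in\PP_r(c)$. Let $M_F$ be its generic value at $F$. Choose $\T(c)$ so large that, for every $F\in\PP_r(c)$ and every $\T(c)$-regular $h\in\PP_c(a)$,
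\begin{itemize}
\item $N_F(F(h))=M_F(a)$, and
\item $\relwt(F(h))\in[\alpha,\beta]$ if and only if $\relwt(F)\in[\alpha,\beta]$.
\end{itemize}
Let $X_F=\{F(h):h\in\PP_c(a)\text{ is $\T(c)$-regular}\}$. By Lemma~\ref{lem:reg}, the set of codewords with relative weight in $[\alpha,\beta]$ is the union of the $X_F$ over a finite family of maps $F$ that does not depend on $m$.

For any fixed $T$, all but a $o(1)$ fraction of $\PP_c(a)$ is $T$-regular, by Lemma~\ref{lem:step} and Claim~\ref{claim:growth}. Every element of $X_F$ has exactly $M_F(a)$ preimages under $F$, so
$$
|X_F|\ge(1-o(1))\,|\PP_c(a)|/M_F(a).
$$
Fix a rational $\epsilon>0$, and let $T$ be given by Lemma~\ref{lem:equi} for $c$ and $\epsilon$. If $f\in X_F$ and $|\relwt(f)-\relwt(F)|>\epsilon$, then no preimage of $f$ is $T$-regular. The number of such $f$ is thus $o(|\PP_c(a)|/M_F(a))=o(|X_F|)$.

So, with probability $1-o(1)$, $\relwt(f)$ is within $\epsilon$ of one of the finitely many $p$-rational numbers $\relwt(F)$. Surround these numbers by disjoint subintervals of $[\alpha,\beta]$ whose endpoints are not $p$-rational. By Theorem~\ref{thm:main}, the probability of each subinterval is a ratio of two closed forms. It is bounded, so by Claim~\ref{claim:growth} it has a rational limit.
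\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:more}]
For (a) and (b) it suffices to show that the indicator of the property is tame. Lemma~\ref{lem:sum} then applies as in the proof of Theorem~\ref{thm:main}.

(a) The distribution of any $F\in\PP_e(d)$ has $p$-rational probabilities. So it has a neighborhood that is contained in $\mathcal U$ or is disjoint from $\mathcal U$. By Lemma~\ref{lem:equi}, the distribution of $F(g)$ lies in this neighborhood for all sufficiently regular $g$.

(b) We claim that, for sufficiently regular $g\in\PP_d(a)$, the polynomial $F(g)$ is a function of $k$ elements of $\PP_{r-1}(a)$ if and only if $F$ is a function of $k$ elements of $\PP_{r-1}(d)$. One direction follows by substitution. For the other, suppose that $F(g)=\Gamma(f')$ with $f'\in\PP_{r-1}(a)^k$. Lemmas~\ref{lem:reg} and~\ref{lem:onto} give $f'=G(g,h)$ with $(g,h)$ onto. Then $F(y)=\Gamma(G(y,z))$ identically, and we may set $z=0$.

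(c) The indicator of $\relwt(f-u)\le\alpha$ is a tame statistic of $(u,f)$. By Lemma~\ref{lem:sum}, its sum over $f\in\PP_s(a)$ is a tame statistic $\phi$ of $u$. Choose $\T(c)$ so that $\phi(F(h))$ takes its generic value for every $F\in\PP_r(c)$ and every $\T(c)$-regular $h$. By Lemma~\ref{lem:reg} with $d$ empty, every $u$ has such a representation $F(h)$, with $F$ in a fixed finite family. The generic values of $\phi$ at these maps are the required closed forms.
\end{proof}

\section{Open problems}\label{sec:open}

We have shown that the formulas exist, but we have no reasonable bound on their size. How does the number of terms depend on $r$ and $\alpha$? It would also be good to see one new formula written out. A natural candidate is $A_{2,3}(\frac13;m)$, whose threshold is just beyond the range of~\cite{KTA76}.

Theorem~\ref{thm:main} extends at once to every $p$-rational $\alpha$ that is not a limit of larger weights, since such a threshold can be raised slightly without changing the count. Does a closed form fail to exist at every other threshold, as it does for $p=r=2$ and $\alpha=\frac12$?

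Finally, we do not know whether the theorem holds over fields that are not prime. The direct analogue of Lemma~\ref{lem:equi} is false there: over $\F_4$, the polynomial $x_1^3+\dots+x_m^3$ takes only the values $0$ and $1$.

\end{document}
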